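\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}

\begin{document}
\title{A Short Proof of the Blinovsky--Cai Bounds for the\\
Classical-Quantum Arbitrarily Varying Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the lower bounds of Blinovsky and Cai on the secrecy
capacity of a finite classical-quantum arbitrarily varying wiretap channel, with
and without state information at the transmitter. The legitimate channel is
assumed not to be symmetrizable, and the encoder may use private randomness.
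Error and leakage are both bounded through the concavity of the matrix
logarithm. Shared randomness is removed by an explicit prefix whose length does
not grow with the block length.
\end{abstract}

\section{Introduction}

In the arbitrarily varying channel of Blackwell, Breiman, and Thomasian
\cite{BBT}, a jammer chooses a channel state for every letter. Ahlswede
\cite{Ah} showed how to remove shared randomness from codes for this channel. By
the results of Ericson \cite{Er} and of Csisz\'ar and Narayan \cite{CN}, a
positive rate is possible without shared randomness exactly when the channel is
not symmetrizable. In Wyner's wiretap channel \cite{Wy}, the adversary listens to
a second output instead. Bjelakovi\'c, Boche, and Sommerfeld \cite{BBS} studied
the two adversaries together.

For classical inputs and quantum outputs, jamming was treated by Ahlswede and
Blinovsky \cite{AB} and by Bjelakovi\'c, Boche, Jan\ss en, and N\"otzel
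\cite{BBJN}. Cao, Yao, and Berta \cite{CYB} recently obtained the capacity with
shared randomness, even against quantum jammers, from a minimax theorem and a
generalized equipartition property. Eavesdropping was treated by Devetak
\cite{De} and by Cai, Winter, and Yeung \cite{CWY}.

Blinovsky and Cai \cite{BC} gave lower bounds on the secrecy capacity when both
adversaries are present. Their argument uses typical projectors, the operator
covering lemma, Fannes' inequality, a minimax theorem, and the coding theorem of
\cite{AB}. The closest later work is that of Boche, Cai, Deppe, and N\"otzel
\cite{BCDN1,BCDN2,BCDN3}, who found a multi-letter capacity formula under strong
secrecy. Their route passes through a compound channel theorem and Ahlswede's
robustification. It also needs the theorem that a non-symmetrizable channel has
positive capacity.

We prove the bounds of \cite{BC} without any of these tools, and without quoting
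a coding theorem. There are two simplifications.

First, one random code is analysed directly for each state sequence. We use the
measurement of Beigi and Tomamichel \cite{BT}, matched to the worst averaged
channel; in the classical setting such matching is an old idea (cf.\ Stiglitz
\cite{St}). A tangent inequality for the logarithm then gives an operator bound on
the error which does not involve the jammer. The parallel bound on the leakage is
Hayashi's \cite[Lemma 4]{Ha}, and we include its proof.

Second, we do not need the positive capacity theorem. As Boche and N\"otzel
\cite{BN} observed, exponentially small errors allow Ahlswede's elimination to be
done with a number of codes independent of the block length. So the prefix naming
the code may have arbitrarily poor rate. We take the long code of Bellare,
Goldreich, and Sudan \cite{BGS}, decode it by pairwise comparisons in the spirit
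of \cite{CN}, and analyse it by a second moment computation. We have not found
this last argument in the literature.

As in \cite{BC}, there are two scenarios: either the transmitter knows the state
sequence (channel state information, CSI), or neither legitimate party does. One
construction serves both. Two points in the wording of \cite{BC}, concerning the
encoder and symmetrizability, need care. Remark~\ref{reading} shows by examples
that the readings we exclude are false.

\section{Definitions}\label{def}

Let $\X$ and $\Theta$ be finite sets of letters and of states, and let
$\mathcal P$ and $\Q$ be the sets of distributions on them. A channel is a family
$\W=\{(\rho_{x,t},\sigma_{x,t}):x\in\X,\ t\in\Theta\}$ of pairs of density
operators on $\mathbb C^d$. On input $x^n$ and state sequence $t^n$, the receiver
gets $\rho_{x^n,t^n}=\bigotimes_i\rho_{x_i,t_i}$ and the wiretapper gets
$\sigma_{x^n,t^n}=\bigotimes_i\sigma_{x_i,t_i}$. The \emph{type} of $t^n$ is its
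empirical distribution. For $Q\in\Q$ put $\rho^Q_x=\sum_tQ(t)\rho_{x,t}$.

The family $\{\rho_{x,t}\}$ is \emph{symmetrizable} if there are distributions
$U(\cdot|x)\in\Q$ with
\[
\sum_tU(t|x)\rho_{x',t}=\sum_tU(t|x')\rho_{x,t}\qquad\text{for all }x,x'\in\X .
\]

Logarithms are natural. We write $S(\alpha)=-\tr\alpha\log\alpha$ and
$S(\alpha\|\tau)=\tr\alpha(\log\alpha-\log\tau)$. The Holevo quantity is
\[
\chi(P,\{\alpha_x\})=S\Big(\sum_xP(x)\alpha_x\Big)-\sum_xP(x)S(\alpha_x).
\]
For the families $\{\rho^Q_x\}_x$ and $\{\sigma_{x,t}\}_x$ we abbreviate it to
$\chi(P,\rho^Q)$ and $\chi(P,\sigma_t)$.

A \emph{code} $\C$ of length $n$ with $J$ messages consists of distributions
$E(\cdot|j)$ on $\X^n$ and a measurement $\{D_j\}_{j=1}^J$. With CSI, $E$ may
depend on $t^n$, but the measurement may not. The average error is
\[
P_e(\C,t^n)=\frac1J\sum_{j,x^n}E(x^n|j)\tr\rho_{x^n,t^n}(I-D_j).
\]
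The leakage $\Lambda(\C,t^n)$ is the Holevo quantity of the states
$\sum_{x^n}E(x^n|j)\sigma_{x^n,t^n}$ with $j$ uniform. A rate $R$ is
\emph{achievable} if, for every $\epsilon>0$ and all large $n$, there is a code
with $\frac1n\log J>R-\epsilon$ and
\[
\max_{t^n}\Big(P_e(\C,t^n)+\tfrac1n\Lambda(\C,t^n)\Big)<\epsilon .
\]
The suprema of achievable rates without and with CSI are $C(\W)$ and
$C_{CSI}(\W)$.

We use the following standard facts (see \cite[Ch.~V]{Bh} for the operator
functions). Throughout, $0<s\le1$.

\medskip\noindent(F1) On positive definite matrices, $\log$ is operator monotone
and operator concave, and $A\mapsto A^{-s}$ is operator decreasing. On positive
semidefinite matrices, $A\mapsto A^{1+s}$ is operator convex. For real $u\ge0$ we
have $\log(1+u)\le u^s/s$.

\medskip\noindent(F2) The derivative of $\log$ at $\Sigma>0$ is the positive
linear map
\[
\mathcal L_\Sigma(A)=\int_0^\infty(\Sigma+u)^{-1}A(\Sigma+u)^{-1}\,du,
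\qquad \mathcal L_\Sigma(\Sigma)=I .
\]
Concavity gives $\log A\le\log\Sigma+\mathcal L_\Sigma(A-\Sigma)$ for $A>0$. That
is,
\[
I-\mathcal L_\Sigma(A)\le\log\Sigma-\log A .
\]

\noindent(F3) Let $\Omega>0$ have spectral projections $\Pi_1,\dots,\Pi_v$. The
\emph{pinching} $[A]_\Omega=\sum_k\Pi_kA\Pi_k$ commutes with $\Omega$, and
$\tr AB=\tr[A]_\Omega B$ whenever $B$ commutes with $\Omega$. It is the average of
the $v$ conjugates $Z^lAZ^{-l}$, $0\le l<v$, where $Z=\sum_ke^{2\pi ik/v}\Pi_k$.
Hence for $A\ge0$,
\[
A\le v[A]_\Omega,\qquad ([A]_\Omega)^{1+s}\le[A^{1+s}]_\Omega .
\]
If $\Omega$ is a tensor product of $n$ factors taken from a list of $|\Theta|$
matrices of size at most $d$, then $v\le v_n:=(n+1)^{d|\Theta|}$.

\medskip\noindent(F4) The quantity $\chi(P,\{\alpha_x\})$ is convex in the family
$\{\alpha_x\}$. It is at most $\sum_xP(x)S(\alpha_x\|\tau)$ for every density
operator $\tau$.

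\section{Main Result}

\begin{theorem}\label{main}
If the family $\{\rho_{x,t}:x\in\X,\ t\in\Theta\}$ is not symmetrizable, then
\begin{align}
C(\W)&\ge\max_{P\in\mathcal P}\Big(\min_{Q\in\Q}\chi(P,\rho^Q)
      -\max_{t\in\Theta}\chi(P,\sigma_t)\Big),\label{t1}\\
C_{CSI}(\W)&\ge\min_{Q\in\Q}\max_{P\in\mathcal P}\Big(\chi(P,\rho^Q)
      -\sum_tQ(t)\chi(P,\sigma_t)\Big).\label{t2}
\end{align}
If this family is symmetrizable, then $C(\W)=0$. If for some fixed $t$ the
one-state family $\{\rho_{x,t}:x\in\X\}$ is symmetrizable, then
$C(\W)=C_{CSI}(\W)=0$.
\end{theorem}

In \cite{BC} the wiretapper's term is written as a limit of
$\frac1n\chi(P^n,\{\sigma_{x^n,t^n}\})$. By additivity of entropy, this expression
equals $\sum_tq(t)\chi(P,\sigma_t)$, where $q$ is the type of $t^n$. So
\eqref{t1} is the first bound of \cite{BC}. The second bound there minimizes over
$Q$ and $q$ separately, so it follows from \eqref{t2}.

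In proving \eqref{t1} and \eqref{t2} we may assume that \emph{all $\rho_{x,t}$ are
positive definite}. Indeed, the receiver can himself replace $\rho_{x,t}$ by
$(1-\lambda)\rho_{x,t}+\lambda I/d$ with $0<\lambda<1$. This preserves
non-symmetrizability, and by uniform continuity the right-hand sides converge to
the original ones as $\lambda\to0$.

The proof rests on three lemmas: a random code, a prefix, and their combination.

\begin{lemma}[Random code]\label{random}
Assume that all $\rho_{x,t}$ are positive definite. Fix $P\in\mathcal P$,
$Q\in\Q$, and $R,r,\eta>0$. Put $\omega_x=\rho^Q_x$, $\omega=\sum_xP(x)\omega_x$,
and
\[
b(t)=\sum_xP(x)\tr\rho_{x,t}(\log\omega_x-\log\omega).
\]
Let $V$ be the set of $q\in\Q$ satisfying
\begin{equation}\label{V}
\sum_tq(t)b(t)>R+r+2\eta,\qquad \sum_tq(t)\chi(P,\sigma_t)<r-2\eta .
\end{equation}
There is $c>0$ such that, for all large $n$, some random code $\C$ with
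$\lceil e^{nR}\rceil$ messages satisfies
\[
\E\big[P_e(\C,t^n)+\Lambda(\C,t^n)\big]\le e^{-2cn}
\quad\text{for every $t^n$ with type in }V .
\]
\end{lemma}

\begin{proof}
Let $J=\lceil e^{nR}\rceil$ and $L=\lceil e^{nr}\rceil$. Draw words $X_{jl}$,
$j\le J$, $l\le L$, independently from $P^n$. To send $j$, transmit $X_{jl}$ with
$l$ uniform. To decode, put
\[
\Omega=\omega^{\otimes n},\qquad \omega_{x^n}=\bigotimes_i\omega_{x_i},\qquad
A_{x^n}=[\omega_{x^n}]_\Omega,\qquad \Sigma=\sum_{j,l}A_{X_{jl}},
\]
and $D_j=\sum_l\mathcal L_\Sigma(A_{X_{jl}})$. By (F2), this is a measurement.

\smallskip\emph{Error.} Condition on the transmitted word $X=X_{jl}$. Every other
term of $\Sigma$ has mean $\Omega$, and $A_X$ commutes with $\Omega$. By (F2),
Jensen's inequality, (F1), and (F3),
\begin{align*}
\E[I-D_j\mid X]&\le\E[\log\Sigma\mid X]-\log A_X
 \le\log(A_X+JL\,\Omega)-\log A_X\\
&\le\frac{(JL)^s}{s}\,\Omega^{s/2}A_X^{-s}\,\Omega^{s/2}
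 \le\frac{(v_nJL)^s}{s}\,\Omega^{s/2}\omega_X^{-s}\,\Omega^{s/2}.
\end{align*}
The last operator is a tensor product. Taking the trace against $\rho_{X,t^n}$ and
averaging over $X$ gives
\begin{equation}\label{err}
\E P_e\le\frac{(v_nJL)^s}{s}\prod_{i=1}^nf_{t_i}(s),\qquad
f_t(s)=\sum_xP(x)\tr\rho_{x,t}\,\omega^{s/2}\omega_x^{-s}\omega^{s/2}.
\end{equation}

\emph{Leakage.} Fix $t^n$ and write $\sigma_X=\sigma_{X,t^n}$. Put
$\tau_t=\sum_xP(x)\sigma_{x,t}$ and $\tau=\bigotimes_i\tau_{t_i}=\E\sigma_X$. We
work on the support of $\tau$, which contains the support of every $\sigma_X$ that
can occur. The wiretapper's state for message $j$ is
$\hat\sigma_j=\frac1L\sum_l\sigma_{X_{jl}}$. By (F4) and symmetry,
$\E\Lambda\le\E S(\hat\sigma_1\|\tau)$.

Let $X=X_{11}$. Monotonicity of $\log$ gives
$\tr\hat\sigma_1\log\hat\sigma_1\le\tr\hat\sigma_1\log(\hat\sigma_1+\tau/L)$, and
\[
\E[\hat\sigma_1+\tau/L\mid X]=\tau+\sigma_X/L\le\tau+v_n[\sigma_X]_\tau/L .
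\]
By symmetry in $l$, Jensen's inequality, (F1), and (F3),
\begin{align*}
\E S(\hat\sigma_1\|\tau)
&\le\E\tr\sigma_X\big(\log(\hat\sigma_1+\tau/L)-\log\tau\big)\\
&\le\E\tr\sigma_X\big(\log(\tau+v_n[\sigma_X]_\tau/L)-\log\tau\big)\\
&\le\frac{(v_n/L)^s}{s}\,\E\tr([\sigma_X]_\tau)^{1+s}\tau^{-s}
 \le\frac{(v_n/L)^s}{s}\,\E\tr\sigma_X^{1+s}\tau^{-s}.
\end{align*}
This again factorizes:
\begin{equation}\label{leak}
\E\Lambda\le\frac{(v_n/L)^s}{s}\prod_{i=1}^ng_{t_i}(s),\qquad
g_t(s)=\sum_xP(x)\tr\sigma_{x,t}^{1+s}\tau_t^{-s}.
\end{equation}

\emph{Choice of $s$.} We have $f_t(0)=g_t(0)=1$, $f_t'(0)=-b(t)$, and
$g_t'(0)=\chi(P,\sigma_t)$. Since $\Theta$ is finite, one small $s>0$ gives
\[
f_t(s)\le e^{-s(b(t)-\eta)},\qquad g_t(s)\le e^{s(\chi(P,\sigma_t)+\eta)}
\qquad\text{for all }t .
\]
If the type of $t^n$ satisfies \eqref{V}, the bounds \eqref{err} and \eqref{leak}
are then both at most $s^{-1}(4v_n)^se^{-s\eta n}$. As $v_n$ is polynomial in $n$,
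we can take $c=s\eta/3$.
\end{proof}

\begin{lemma}[Prefix]\label{prefix}
Suppose $\{\rho_{x,t}\}$ is not symmetrizable. There is a constant $\kappa$ such
that, for every $N$, there are $N$ words of length $m=|\X|^N$ and a decoder with
the following property: for every state sequence, the error probabilities of the
$N$ words sum to at most $\kappa$.
\end{lemma}

\begin{proof}
Fix a finite measurement $\{\Gamma_y\}$ whose elements span the Hermitian matrices
on $\mathbb C^d$. (Take a basis of positive matrices, scale it to have sum at most
$I$, and add the remainder.) The receiver applies it to every output letter.

\smallskip\emph{A score for comparing two letters.} For a real function $h$ with
$h(x,x',y)=-h(x',x,y)$, put
\[
\varphi(x,x',t)=\sum_yh(x,x',y)\tr\rho_{x,t}\Gamma_y,\qquad
\bar\varphi(x',t)=\frac1{|\X|}\sum_x\varphi(x,x',t).
\]
We claim that $h$ can be chosen with $\bar\varphi\ge2$ everywhere. Otherwise the
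functions $\bar\varphi$ form a linear subspace of $\mathbb R^{\X\times\Theta}$
which misses the open positive orthant. By the separating hyperplane theorem, this
subspace is orthogonal to some nonzero $\mu\ge0$. Thus
$\sum_t\mu(x',t)\tr\rho_{x,t}\Gamma_y$ is orthogonal to every antisymmetric $h$,
so it is symmetric in $x,x'$. Since the $\Gamma_y$ span,
\[
\sum_t\mu(x',t)\rho_{x,t}=\sum_t\mu(x,t)\rho_{x',t}.
\]
Taking traces shows that $\sum_t\mu(x,t)$ does not depend on $x$. So a multiple of
$\mu$ symmetrizes the family, a contradiction. Fix such an $h$, and let
$\beta=\max|h|$.

\smallskip\emph{The code.} Index the $m$ positions by the vectors $u\in\X^N$. Word
$i$ has the letter $u_i$ in position $u$. From the outcomes $y_u$ the receiver
computes
\[
T_{ik}=\frac1m\sum_uh(u_i,u_k,y_u).
\]
He outputs $i$ if $T_{ik}>0$ for all $k\ne i$. Since $T_{ik}=-T_{ki}$, at most one
$i$ qualifies. If none does, he outputs $1$.

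Fix the states $t(u)$, and let $\E_u$ denote the uniform average over $u\in\X^N$.
When word $i$ is sent, $T_{ik}$ has mean $\E_u\varphi(u_i,u_k,t(u))$ and variance
at most $\beta^2/m$. Call $i$ \emph{bad} if this mean is below $1$ for some
$k=k(i)\ne i$. By Chebyshev's inequality, a word that is not bad has error
probability at most $(N-1)\beta^2/m$. Non-symmetrizability forces $|\X|\ge2$, so
$m\ge2^N\ge N(N-1)$. Hence these errors sum to at most $\beta^2$.

\smallskip\emph{Few words are bad.} Let $\mathcal B$ be the set of bad words. For
each fixed $t\in\Theta$ put
\[
F_t(u)=\sum_{i\in\mathcal B}
\big(\bar\varphi(u_{k(i)},t)-\varphi(u_i,u_{k(i)},t)\big).
\]
Badness and $\bar\varphi\ge2$ give $\E_uF_{t(u)}(u)\ge|\mathcal B|$. The summand
with index $i$ is at most $2\beta$ in absolute value, and its average over $u_i$
is zero. It is therefore orthogonal to the summand with index $i'$ unless
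$i\in\{i',k(i')\}$. So $\E_uF_t(u)^2\le8\beta^2|\mathcal B|$, and
\[
|\mathcal B|^2\le\E_uF_{t(u)}(u)^2\le\sum_{t\in\Theta}\E_uF_t(u)^2
\le8\beta^2|\Theta|\,|\mathcal B| .
\]
Thus $|\mathcal B|\le8\beta^2|\Theta|$, and $\kappa=9\beta^2|\Theta|$ works.
\end{proof}

\begin{lemma}[Derandomization]\label{derand}
Suppose $\{\rho_{x,t}\}$ is not symmetrizable. Let $V_1,\dots,V_M$ be sets as in
Lemma~\ref{random}, all with the same $R$, whose union is $\Q$. Then $R$ is
achievable with CSI. If $M=1$, it is achievable without CSI.
\end{lemma}

\begin{proof}
Take $c>0$ valid for all $M$ sets, and an integer $\ell$ with
$c\ell>\log|\Theta|$. Fix an integer $K$. For each $a\le M$, draw $K$ independent
copies $\C_{a,1},\dots,\C_{a,K}$ of the random code belonging to $V_a$.

Say that a code \emph{fails} at $t^n$ if $P_e+\Lambda/n>e^{-cn}$. If $t^n$ has
type in $V_a$, then by Markov's inequality each $\C_{a,k}$ fails at $t^n$ with
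probability at most $e^{-cn}$. So the probability that $\ell$ of the $K$ copies
fail, for some $a$ and some such $t^n$, is at most
\[
M|\Theta|^nK^\ell e^{-c\ell n},
\]
which tends to $0$. For large $n$, fix codes for which this does not happen. Since
always $P_e+\Lambda/n\le1+\log d$, every $t^n$ with type in $V_a$ satisfies
\begin{equation}\label{avg}
\frac1K\sum_k\Big(P_e(\C_{a,k},t^n)+\tfrac1n\Lambda(\C_{a,k},t^n)\Big)
\le\frac{\ell(1+\log d)}K+e^{-cn}.
\end{equation}

Now use $m+n$ letters, where $m$ is the length given by Lemma~\ref{prefix} for
$N=MK$. The transmitter takes the first $a$ such that $V_a$ contains the type of
the last $n$ states. If $M=1$, this needs no CSI. He chooses $k$ uniformly, sends
$(a,k)$ with the prefix, and then sends the message with $\C_{a,k}$. The receiver
decodes the prefix and applies the measurement of the code it names.

Fix the state sequence, and with it $a$. The prefix is misread with probability at
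most $\kappa/K$. For given $k$, the wiretapper holds her output from $\C_{a,k}$,
tensored with a state that does not depend on the message. By convexity (F4), the
leakage is at most $\frac1K\sum_k\Lambda(\C_{a,k},t^n)$. So by \eqref{avg} the new
code satisfies
\[
P_e+\frac{\Lambda}{m+n}\le\frac{\kappa+\ell(1+\log d)}K+e^{-cn}.
\]
Neither $\kappa$ nor $\ell$ depends on $K$, and $m$ does not depend on $n$. Choose
$K$ large and then let $n\to\infty$. The rate is at least $nR/(m+n)$, which tends
to $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
In the notation of Lemma~\ref{random}, note that
$\sum_tQ(t)b(t)=\chi(P,\rho^Q)$.

\smallskip\emph{Proof of \eqref{t1}.} Let $R>0$ be less than the right-hand side.
Let $P$ attain the maximum, and let $Q$ minimize $\chi(P,\rho^Q)$. For traceless
Hermitian $\Delta$ and $\alpha>0$, the derivative of $S(\alpha+\lambda\Delta)$ at
$\lambda=0$ is $-\tr\Delta\log\alpha$. Moving $Q$ towards the point mass
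$\delta_t$ therefore gives
\[
0\le\frac{d}{d\lambda}\,\chi\big(P,\rho^{(1-\lambda)Q+\lambda\delta_t}\big)
\Big|_{\lambda=0}=b(t)-\chi(P,\rho^Q)\qquad\text{for every }t .
\]
Choose $r,\eta>0$ with
\[
\max_t\chi(P,\sigma_t)+2\eta<r<\chi(P,\rho^Q)-R-2\eta .
\]
Then every $q\in\Q$ satisfies \eqref{V}, and Lemma~\ref{derand} applies with
$M=1$.

\smallskip\emph{Proof of \eqref{t2}.} Let $R>0$ be less than the right-hand side.
For each $Q\in\Q$ we can choose $P$ and $r,\eta>0$ with
\[
\sum_tQ(t)\chi(P,\sigma_t)+2\eta<r<\chi(P,\rho^Q)-R-2\eta .
\]
The corresponding set $V$ contains $Q$ and is open in $\Q$. By compactness,
finitely many of these sets cover $\Q$, and Lemma~\ref{derand} applies.

\smallskip\emph{The symmetrizable cases.} The first argument is Ericson's
\cite{Er}. Let $U$ symmetrize the family, and take a code without CSI with
$J\ge2$. Let the jammer choose $j'$ uniformly, draw $x'^n$ from $E(\cdot|j')$, and
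draw the states $t_i$ independently from $U(\cdot|x'_i)$. The receiver's state
$\theta_{jj'}$, given the message $j$ and the choice $j'$, satisfies
$\theta_{jj'}=\theta_{j'j}$. Since $D_j+D_{j'}\le I$ for $j\ne j'$, the success
probability is
\[
\frac1{2J^2}\sum_{j,j'}\tr\theta_{jj'}(D_j+D_{j'})\le\frac12+\frac1{2J}\le\frac34 .
\]
So some $t^n$ has $P_e\ge1/4$, and $C(\W)=0$.

Finally, a one-state family $\{\rho_{x,t}:x\in\X\}$ is symmetrizable exactly when
$\rho_{x,t}$ does not depend on $x$. Under the states $(t,\dots,t)$, every code
then succeeds with probability $1/J$, with or without CSI.
\end{proof}

\begin{remark}[Reading the statement in \cite{BC}]\label{reading}
(i) The definition of a code in \cite{BC} assigns one word to each message, but
the proof there randomizes over several words, as ours does. This is necessary.
Take one state, a noiseless binary channel to the receiver, and an erasure channel
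with erasure probability $1/2$ to the wiretapper. The right-hand side of
\eqref{t1} is $\frac12\log2$. The set $G$ of unerased positions has the same law
as its complement. So with one word per message, the Shannon entropies satisfy
$\Lambda=\E_GH(X_G)\ge\frac12H(X^n)$. By Fano's inequality, no positive rate is
then achievable.

(ii) Symmetrizability is defined in \cite{BC} for the whole family, but the first
and last hypotheses of the theorem there are worded for individual $t$. In the
following examples $x,t\in\{0,1\}$ and $\sigma_{x,t}$ is constant.

The hypothesis of \eqref{t1} must refer to the whole family. For the classical
channel $y=x+t$, no one-state family is symmetrizable, and the right-hand side of
\eqref{t1} is positive. Yet $U(\cdot|x)=\delta_x$ symmetrizes the whole family, so
$C(\W)=0$.

The conclusion $C_{CSI}(\W)=0$, on the other hand, needs the one-state hypothesis.
The channel $y=x+t\bmod2$ is symmetrizable as a family, but an informed
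transmitter cancels $t$ and achieves $\log2$.
\end{remark}

\begin{remark}[Strong secrecy]
The bounds \eqref{t1} and \eqref{t2} remain valid if $\Lambda$ itself, rather than
$\Lambda/n$, must be small. In Lemma~\ref{random}, the $J$ variables
$S(\hat\sigma_j\|\tau)$ are independent and have mean at most $e^{-2cn}$. They lie
in $[0,n\log(1/p)]$, where $p$ is the least nonzero value of $P$, because
$\hat\sigma_j\le p^{-n}\tau$. By Hoeffding's inequality, their average exceeds
$e^{-2cn}+J^{-1/3}$ only with doubly exponentially small probability. A union
bound in Lemma~\ref{derand} thus lets us also require
$\Lambda(\C_{a,k},t^n)\le e^{-2cn}+J^{-1/3}$ for all $a,k$ and all $t^n$ with type
in $V_a$. By convexity, the final code obeys the same bound.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Ah} R. Ahlswede, Elimination of correlation in random codes for
arbitrarily varying channels, Z. Wahrsch. Verw. Gebiete 44 (1978), 159--175.
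\bibitem{AB} R. Ahlswede and V. Blinovsky, Classical capacity of classical-quantum
arbitrarily varying channels, IEEE Trans. Inf. Theory 53 (2007), 526--533.
\bibitem{BT} S. Beigi and M. Tomamichel, Lower bounds on error exponents via a new
quantum decoder, arXiv:2310.09014.
\bibitem{BGS} M. Bellare, O. Goldreich, and M. Sudan, Free bits, PCPs, and
nonapproximability---towards tight results, SIAM J. Comput. 27 (1998), 804--915.
\bibitem{Bh} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.
\bibitem{BBJN} I. Bjelakovi\'c, H. Boche, G. Jan\ss en, and J. N\"otzel,
Arbitrarily varying and compound classical-quantum channels and a note on quantum
zero-error capacities, arXiv:1209.6325.
\bibitem{BBS} I. Bjelakovi\'c, H. Boche, and J. Sommerfeld, Capacity results for
arbitrarily varying wiretap channels, in \emph{Information Theory, Combinatorics,
and Search Theory}, LNCS 7777, Springer, 2013.
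\bibitem{BBT} D. Blackwell, L. Breiman, and A. J. Thomasian, The capacities of
certain channel classes under random coding, Ann. Math. Statist. 31 (1960),
558--567.
\bibitem{BC} V. Blinovsky and M. Cai, Classical-quantum arbitrarily varying
wiretap channel, arXiv:1208.1151.
\bibitem{BCDN1} H. Boche, M. Cai, C. Deppe, and J. N\"otzel, Classical-quantum
arbitrarily varying wiretap channel: Ahlswede dichotomy, positivity, resources,
super activation, arXiv:1307.8007.
\bibitem{BCDN2} H. Boche, M. Cai, C. Deppe, and J. N\"otzel, Classical-quantum
arbitrarily varying wiretap channel: common randomness assisted code and
continuity, arXiv:1606.01768.
\bibitem{BCDN3} H. Boche, M. Cai, C. Deppe, and J. N\"otzel, Classical-quantum
arbitrarily varying wiretap channel: secret message transmission under jamming
attacks, arXiv:1702.03483.
\bibitem{BN} H. Boche and J. N\"otzel, Positivity, discontinuity, finite resources
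and nonzero error for arbitrarily varying quantum channels, arXiv:1401.5360.
\bibitem{CWY} N. Cai, A. Winter, and R. W. Yeung, Quantum privacy and quantum
wiretap channels, Probl. Inf. Transm. 40 (2004), 318--336.
\bibitem{CYB} M. X. Cao, Y. Yao, and M. Berta, Channel coding against quantum
jammers via minimax, arXiv:2505.11362.
\bibitem{CN} I. Csisz\'ar and P. Narayan, The capacity of the arbitrarily varying
channel revisited: positivity, constraints, IEEE Trans. Inf. Theory 34 (1988),
181--193.
\bibitem{De} I. Devetak, The private classical capacity and quantum capacity of a
quantum channel, IEEE Trans. Inf. Theory 51 (2005), 44--55.
\bibitem{Er} T. Ericson, Exponential error bounds for random codes in the
arbitrarily varying channel, IEEE Trans. Inf. Theory 31 (1985), 42--48.
\bibitem{Ha} M. Hayashi, Quantum wiretap channel with non-uniform random number
and its exponent and equivocation rate of leaked information, arXiv:1202.0325.
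\bibitem{St} I. G. Stiglitz, Coding for a class of unknown channels, IEEE Trans.
Inf. Theory 12 (1966), 189--195.
\bibitem{Wy} A. D. Wyner, The wire-tap channel, Bell Syst. Tech. J. 54 (1975),
1355--1387.
\end{thebibliography}

\end{document}
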